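# Exactness of Fixed-Time Disturbance Observers Under Unmodeled Actuator Dynamics: A Passivity Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard convergence proofs for sliding-mode disturbance observers require the derivative of the lumped disturbance to stay below the switching gain. When the estimate is fed back through an unmodeled actuator lag, this requirement fails for every choice of gains. This paper shows that exact compensation survives. First, multivariable fixed-time observers of every order are shown to satisfy, for suitable gains, a dissipation inequality with an adjustable shortage of passivity. One tuning therefore gives global, exponentially convergent compensation for a whole bounded class of strictly passive linear actuators, of any order and of relative degree zero or one. The external disturbance needs three bounded derivatives. Then, for the first-order observer in two or more dimensions, the passivity condition is shown to be necessary as well. This holds among stable scalar actuators with positive static gain, no imaginary zeros and phase lead below 90°. Finally, every stable, exact, time-invariant, finite-dimensional and rotation-symmetric loop with continuous control is shown to have a periodic orbit under some chain of six arbitrarily fast lags. All results are in continuous time and without measurement noise.

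**Index Terms:** Fixed-time disturbance observer, unmodeled dynamics, passivity, chattering, trajectory tracking.

## I. Introduction

Disturbance observers allow a controller designed for a nominal model to work under wind, drag and unknown loads. Everything the model omits is collected in a lumped disturbance, which is estimated and compensated. Xu et al. [1] combine a multivariable fixed-time disturbance observer (FxTDO) with model predictive control of a quadrotor. They show that the estimate becomes exact if the derivative of the lumped disturbance is bounded by a constant below the switching gain.

Under this hypothesis the theory is well developed. It covers Levant's differentiators [2], the multivariable super-twisting algorithm [3], Lyapunov designs of arbitrary order with finite-time and fixed-time convergence [4], [5], and abstract multivariable chains [6]. State-dependent perturbations and uncertain static input matrices have also been treated [7].

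Unmodeled actuator dynamics are harder, because they change the relative degree. Frequency-domain analysis shows that the super-twisting controller oscillates even with a first-order actuator [8]. For homogeneous sliding modes with fast actuators, the general guarantee is a residual error that shrinks with the time constant [9]. Linear disturbance observers tolerate some uncertainty in the relative degree [10], but they only attenuate a general disturbance. An ideal relay does converge through one lag, as is known from Anosov [11]; see also the recent energy argument in [12]. Its control, however, is discontinuous.

**Motivations:** The observer in [1] is driven by the commanded thrust, so motor lag belongs to its lumped disturbance. That disturbance then depends on the estimate itself, and Remark 1 shows that higher gains need not restore the usual hypothesis. The natural question is through which unmodeled dynamics such an observer can still compensate exactly. The contributions are as follows.

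1. The observer of [1] and its analogues of every order are proved to be passive up to an adjustable shortage (Lemma 3). With suitable gains and no change of structure, they compensate sufficiently smooth disturbances exactly through strictly passive linear dynamics (Theorem 1). Convergence is global and exponential, and in general it cannot be finite-time (Proposition 2).
2. For the first-order observer and the scalar actuators described in the abstract, the passivity condition is necessary and sufficient (Theorem 2).
3. Some restriction on the actuator is unavoidable for every stable, exact, rotation-symmetric loop that is time-invariant, finite-dimensional and has continuous control (Theorem 3).

To the author's knowledge these results are new. The chain of Bregman distances in Lemma 2 is adapted from [4]–[6]. Multiplying by a velocity, as in Theorem 1, is the classical device behind the Popov criterion [13] and the relay results above.

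Section II gives the model. Section III proves exactness and applies it to tracking, Section IV proves the two limits, and Section V concludes.

## II. Model and Control Objective Statement

Norms are Euclidean, $\mathsf D=d/dt$, and $\operatorname{He}Z=(Z+Z^*)/2$. A scalar function $\phi(\varrho)$ acts on vectors by $\phi(x)=\phi(|x|)x/|x|$. At $x=0$ its value is the closed ball of radius $\phi(0)$.

Let $z^{(r)}=u+f_d$ in $\mathbb R^n$, where $u$ is the command and $f_d$ is the lumped disturbance. With $e_i=z^{(i-1)}-\hat z_i$, the observer of order $r$ is

$$
\dot{\hat z}_i=\hat z_{i+1}+\Phi_i(e_1)\ \ (i<r),\qquad
\dot{\hat z}_r=u+\hat f+\Phi_r(e_1),\qquad
\dot{\hat f}=w\in\Phi_{r+1}(e_1). \tag{1}
$$

Here $\Phi_i=\ell^iL_i\phi_i$, with gains $L_i>0$ and $\ell\ge1$. Each $\phi_i$ is a finite sum of powers with positive coefficients. Its smallest exponent is $1-i/(r+1)$ and its largest is $1+i\alpha$, for a fixed $\alpha\ge0$. The switching gain is $k=\ell^{r+1}L_{r+1}\phi_{r+1}(0)$. The FxTDO of [1] has $r=1$ and $\alpha=d_\infty/(1-d_\infty)$.

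The basic example is a loop with an unknown lag $\mu$ and an unknown gain $b>0$:

$$
\dot z=a+f,\qquad \mu\dot a+a=bu,\qquad u=-\hat f. \tag{2}
$$

Here $f_d=f+a-u$. The estimation error $y=f_d-\hat f=a+f$ satisfies

$$(\mu\dot y+y)/b=h-\hat f,\qquad h=(f+\mu\dot f)/b.$$

The signal $h$ is the value of $\hat f$ that cancels $f$ through the actuator.

**Remark 1.** In (2) with $\mu>0$ and $f=0$, the signal $\dot y$ is continuous and $\dot f_d=\dot y+w$. An initial state with $\dot y=0$ and $e_1\neq0$, however small, gives $|\dot f_d|>k$. The hypothesis $\sup|\dot f_d|<k$ thus fails for all gains.

The general loop studied here is

$$
\dot e_i=e_{i+1}-\Phi_i(e_1)\ \ (i<r),\qquad \dot e_r=y-\Phi_r(e_1)-Ke, \tag{3}
$$

$$
M\dot y+Z_0(\mathsf D)y+Z_1(\mathsf D)y=h+h_0-\hat f+Ke,\qquad \dot{\hat f}=w. \tag{4}
$$

Here $e=(e_1,\dots,e_r)$ and $y=f_d-\hat f+Ke$. The terms $Z_j(\mathsf D)y$ are zero-state responses, and $h_0$ is the free response. The matrix $Ms+Z_0(s)$ is the inverse of the actuator. The terms $Z_1$ and $K$ account for outer feedback and loads, as in Section III-C.

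**Assumption 1.** For given $\beta,\Gamma,\sigma>0$:

- $M$ is symmetric, $0\preceq M\preceq\Gamma I$, and $\|K\|\le\Gamma$.
- $Z_0(s)$ and $sZ_1(s)$ are real rational, analytic and bounded by $\Gamma$ on $\operatorname{Re}s\ge-\sigma$, and $Z_1$ has no pole there.
- $\operatorname{He}Z_0(s)\succeq\beta I$ on that half-plane.
- $h_0$ is $C^1$, and $h_0,\dot h_0=O(e^{-\sigma t})$.

Neither the order of the dynamics nor the rank of $M$ is prescribed. The inverse of $Ms+Z_0+Z_1$ is proper, so (3)–(4) has Filippov solutions, and $e,y,\hat f$ are locally Lipschitz.

The objective is to find one set of gains for which $e\to0$, $y\to0$ and $\hat f-h\to0$ throughout this class. The last limit says that no oscillation persists in the control. Its derivative may keep switching, as it does in an ideal sliding mode.

## III. Exactness Under Passive Unmodeled Dynamics

The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants. These constants, and those written $c$ and $C$, never depend on the state or on $\ell$.

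### A. Related Lemmas

Call a positive $C^1$ function $\phi$ on $(0,\infty)$ *regular* if $\varrho\phi'(\varrho)/\phi(\varrho)$ lies between two positive constants. Products, inverses and compositions of regular functions are regular, and

$$
(\varrho/m)^{C}\le\phi(\varrho)/\phi(m)\le(\varrho/m)^{c}\qquad(\varrho\le m). \tag{5}
$$

Put $\phi_0(\varrho)=\varrho$. Then $\phi_0,\dots,\phi_r$ are regular, and

$$
\phi_i(\varrho)\asymp\varrho\,\lambda(\varrho)^i\quad(0\le i\le r+1),\qquad
\lambda(\varrho)=\varrho^{-1/(r+1)}+\varrho^\alpha\ge1. \tag{6}
$$

**Lemma 1.** Let $\phi,\chi$ be regular, $m=\max(|x|,|x'|)>0$ and $\delta=|x-x'|/m$. Then

$$(\phi(x)-\phi(x'))\cdot(\chi(x)-\chi(x'))\asymp\phi(m)\chi(m)\delta^2.$$

In particular, $|\phi(x)-\phi(x')|\asymp\phi(m)\delta$.

**Proof:** Let $\varrho$ be the smaller norm and $\vartheta$ the angle between the vectors. The product equals

$$(\phi(m)-\phi(\varrho))(\chi(m)-\chi(\varrho))+(\phi(m)\chi(\varrho)+\phi(\varrho)\chi(m))(1-\cos\vartheta),$$

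while $\delta^2=(1-\varrho/m)^2+2(\varrho/m)(1-\cos\vartheta)$. For $\varrho\ge m/2$, compare term by term. For $\varrho<m/2$, we have $\delta\asymp1$, and the product is $\asymp\phi(m)\chi(m)$ by (5). ∎

Set $e_{r+1}=y$, $L_0=1$, $\kappa_i=L_i/L_{i-1}$, and

$$\xi_i=\frac{e_i}{\ell^{i-1}L_{i-1}},\qquad x_i=\phi_{i-1}^{-1}(\xi_i)\qquad(1\le i\le r+1).$$

For $K=0$, equation (3) becomes

$$\dot\xi_i=\ell\kappa_i\big(\phi_i(x_{i+1})-\phi_i(x_1)\big)\qquad(i\le r).$$

If $y$ is held constant, its equilibrium is $x_1=\dots=x_{r+1}$. Define the size of the state and its relative distance from that equilibrium by

$$m=\max_i|x_i|,\qquad \tau=\frac1m\sum_{i=1}^r|x_i-x_{i+1}|,$$

with $\tau=0$ at the origin. Always $\tau\le2r$. If $\tau\le1/2$, then every $|x_i|$ is at least $m/2$.

**Lemma 2.** There are $P>1$, a $C^1$ function $V(\xi_1,\dots,\xi_{r+1})$ and positive $\kappa_1,\dots,\kappa_r$ such that

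$$
V\asymp m^P\tau^2,\qquad |\partial_{\xi_i}V|\lesssim \frac{m^P\tau}{\phi_{i-1}(m)}, \tag{7}
$$

$$
\sum_{i=1}^r\kappa_i\,\partial_{\xi_i}V\cdot(\phi_i(x_{i+1})-\phi_i(x_1))\le-c\lambda(m)m^P\tau^2. \tag{8}
$$

The gain $\kappa_r$ is arbitrary, and $\kappa_{r-1},\dots,\kappa_1$ need only be large enough, in that order.

**Proof:** Take $P$ so large that $\varrho^P\lambda$ and all $\varrho^P/(\phi_{i-1}\phi_i)$, $i\le r$, are regular. Put $g_i=\varrho^P/\phi_{i-1}$. Let $\Theta_i$ be a convex radial function with gradient $G_i=g_i\circ\phi_{i-1}^{-1}$, and let $\Theta_i^*$ be its convex conjugate. With $\xi_i'=\phi_{i-1}(x_{i+1})$, define $V=\sum_{i=1}^rV_i$ by

$$
\begin{aligned}
V_i&=\Theta_i(\xi_i)+\Theta_i^*(g_i(x_{i+1}))-\xi_i\cdot g_i(x_{i+1})\\
&=\int_0^1\big[G_i(\xi_i'+t(\xi_i-\xi_i'))-G_i(\xi_i')\big]\cdot(\xi_i-\xi_i')\,dt .
\end{aligned}
$$

Let $m_i=\max(|x_i|,|x_{i+1}|)$ and $\delta_i=|x_i-x_{i+1}|/m_i$. Terms with $m_i=0$ are read as zero. The integrand is nonnegative and nondecreasing. By Lemma 1, its values at $t=1/2$ and $t=1$ are both $\asymp m_i^P\delta_i^2$. Hence $V_i\asymp m_i^P\delta_i^2$.

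Since $g_i/\phi_i$ is regular, the map $\xi_{i+1}\mapsto g_i(x_{i+1})$ is $C^1$, with Jacobian of norm $\lesssim(g_i/\phi_i)(m_i)$. Thus $V_i$ is $C^1$, and

$$\partial_{\xi_i}V_i=g_i(x_i)-g_i(x_{i+1}),\qquad |\partial_{\xi_{i+1}}V_i|\lesssim m_i^P\delta_i/\phi_i(m_i).$$

For a small $c_0>0$ put

$$b_j=(m_j/m)^{c_0}\delta_j,\qquad D_j=\frac{\lambda(m_j)m_j^P}{\lambda(m)m^P}\,\delta_j^2 .$$

Lemma 1 and (5) give

$$
|\partial_{\xi_i}V_j|\lesssim \frac{b_jm^P}{\phi_{i-1}(m)}\quad(i\le r+1),\qquad
|\phi_i(x_j)-\phi_i(x_{j+1})|\lesssim b_j\phi_i(m)\quad(i\le r). \tag{9}
$$

Moreover, for some $c_1\in(0,1/2]$,

$$
V\asymp m^P\tau^2,\qquad \sum_jD_j\asymp\tau^2,\qquad b_j\lesssim D_j^{c_1}\tau^{1-2c_1}\lesssim\tau. \tag{10}
$$

To see this, suppose first that $\tau\le1/2$. Then all $m_j\asymp m$ and $b_j\asymp\delta_j\asymp\sqrt{D_j}$, which gives (10). If $\tau>1/2$, some $j$ has $|x_j-x_{j+1}|\ge m/(2r)$, so $m_j\asymp m$ and $\delta_j\asymp1$. This gives the first two claims. The third follows from $D_j\ge(m_j/m)^C\delta_j^2$. Now (7) follows from (9) and (10).

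In the $i$-th term of (8), write

$$\phi_i(x_{i+1})-\phi_i(x_1)=-\sum_{j\le i}(\phi_i(x_j)-\phi_i(x_{j+1})).$$

Pairing $\partial_{\xi_i}V_i$ with the summand $j=i$ gives at most $-c\lambda(m)m^PD_i$, by Lemma 1. Every other pairing contains a factor $b_j$ with $j<i$. The left side of (8) is therefore at most

$$\lambda(m)m^P\sum_i\kappa_i\Big(-cD_i+C\sum_{j<i}D_j^{c_1}\tau^{2-2c_1}\Big),$$

where $c,C$ do not depend on the $\kappa_i$. By Young's inequality,

$$C\kappa_iD_j^{c_1}\tau^{2-2c_1}\le\epsilon\tau^2+C(\epsilon,\kappa_i)D_j.$$

Fix $\kappa_r$ and take $\epsilon$ small relative to it. For $j=r-1,\dots,1$, choose $c\kappa_j\ge c\kappa_r+\sum_{i>j}C(\epsilon,\kappa_i)$. Then (8) follows from (10). ∎

The next lemma is the key step. It treats $y$ as an arbitrary input and places no bound on $\dot y$.

**Lemma 3.** Fix $L_1,\dots,L_r$ as in Lemma 2. There is $C_0>0$ with the following property. Let $L_{r+1}>0$, $\nu=C_0L_{r+1}$, $\theta\in(0,1)$ and $\|K\|\le\Gamma$. For each $\ell\ge1$ there are a continuous function $S(e,y)$ and a function $W(e,y)\ge0$ such that, for every locally Lipschitz $y$ and every solution of (3),

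$$
S\asymp\ell^{2r+1}\phi_r(m)\phi_{r+1}(m),\qquad S\ge k|y|,\qquad |y|^2+|\dot e|^2\lesssim S/\ell, \tag{11}
$$

$$
\dot S\le w\cdot\dot y+\nu|\dot y|^2-W+C\|K\|^2S/\ell, \tag{12}
$$

$$
y\cdot(w-d)\ge c_2S-CW\qquad\text{whenever }|d|\le\theta k, \tag{13}
$$

with $c_2>0$. Inequality (12) is meant in integrated form. For $r=1$, one can take $\nu=C_*L_2/L_1^2$, where $C_*$ depends only on $\phi_1,\phi_2$.

**Proof:** Write $x=x_{r+1}$, $\xi=\xi_{r+1}$ and $\hat w=w/(\ell^{r+1}L_{r+1})$. Define

$$\Psi(\varrho)=\int_0^\varrho\phi_{r+1}\phi_r',\qquad R=(|x|^P+V)^{1/P},$$

$$S_0=\Psi(R),\qquad S=\ell^{2r+1}L_rL_{r+1}S_0 .$$

By (7), $R\asymp m$. Also $\Psi\asymp\phi_r\phi_{r+1}$ and $\Psi\ge\phi_{r+1}(0)\phi_r$. By (6), $|e|\lesssim\ell^{r-1}\phi_{r-1}(m)$ and $|y|+|\dot e|\lesssim\ell^r\phi_r(m)$. These facts give (11).

Put $\psi(\varrho)=\Psi'(\varrho)/(P\varrho^{P-1})$, so that $\psi(R)\asymp\phi_r(m)\phi_{r+1}(m)/m^P$. Away from the origin, $S_0$ is $C^1$ and

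$$\partial_\xi S_0=\psi(R)\,\partial_\xi|x|^P+\psi(R)\,\partial_\xi V .$$

We claim that

$$
|\partial_\xi S_0-\hat w|\lesssim\tau\phi_{r+1}(m). \tag{14}
$$

The term containing $V$ obeys this bound by (7). For the other term there are two cases.

- If $\tau\le1/2$, then $\psi(R)/\psi(|x|)=1+O(\tau^2)$, and $\psi(|x|)\partial_\xi|x|^P=\phi_{r+1}(x)=\hat w+O(\tau\phi_{r+1}(m))$.
- If $\tau>1/2$, then $\big|\partial_\xi|x|^P\big|\lesssim m^P/\phi_r(m)$, so this term and $\hat w$ are both $O(\phi_{r+1}(m))$.

This proves (14). Combining (7), (8) and (14),

$$\dot S_0\le\hat w\cdot\dot\xi-c\ell\tau^2\phi_{r+1}(m)^2+C\tau\phi_{r+1}(m)|\dot\xi|+C\|K\|\tau\phi_r(m)\phi_{r+1}(m).$$

Young's inequality and $\phi_r(m)^2\lesssim S_0$ give

$$\dot S_0\le\hat w\cdot\dot\xi+\frac C\ell|\dot\xi|^2-\frac c2\ell\tau^2\phi_{r+1}(m)^2+\frac C\ell\|K\|^2S_0 .$$

Multiplying by $\ell^{2r+1}L_rL_{r+1}$ gives (12), with $W\asymp\ell^{2r+2}\tau^2\phi_{r+1}(m)^2$. For $r=1$, the constant in (8) is proportional to $L_1$, which gives the stated form of $\nu$.

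On the set of times where $(e,y)=0$, we have $S=W=0$, and $\dot y=0$ almost everywhere. Summing over the complementary open intervals proves the integrated inequality on every time interval.

For (13), first let $\tau\le1/2$. The angle $\vartheta$ between $x$ and $x_1$ satisfies $\cos\vartheta\ge1-C\tau^2$. Hence

$$y\cdot(w-d)\ge|y||w|(\cos\vartheta-\theta)\ge c_2S-C\tau^2S .$$

For $\tau>1/2$, the same lower bound holds with a larger $C$, since $|y||w-d|\lesssim S$. Finally, $\tau^2S\lesssim W/\lambda(m)\le W$. ∎

### B. Disturbance Observer in Closed Loop

**Theorem 1.** Fix $\beta,\Gamma,\sigma>0$ and $\theta\in(0,1)$. Choose $L_1,\dots,L_r$ as in Lemma 2, and choose $L_{r+1}$ so that $\nu<\beta$. There are $\ell_0\ge1$ and $\eta,\gamma>0$ such that the following holds for every $\ell\ge\ell_0$.

For every loop satisfying Assumption 1 and every $h$ with

$$
|\dot h|\le\theta k,\qquad|\ddot h|\le\eta k, \tag{15}
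$$

all solutions of (3)–(4) exist for all $t\ge0$ and satisfy

$$|e|+|y|+|\hat f-h|=O(e^{-\gamma t}).$$

If $Z_1=0$ and $K=0$, one can take $\ell_0=1$.

Since $k$ grows like $\ell^{r+1}$, any given bounds on $\dot h$ and $\ddot h$ are covered by increasing $\ell$. Condition (15) concerns an exogenous signal only.

**Proof:** Put $d=\dot h$. By (4), $M\dot y$ is locally Lipschitz. Differentiation gives

$$\frac{d}{dt}(M\dot y)=d-w-q,\qquad q=Z_0(\mathsf D)\dot y+g,\qquad g=\mathsf DZ_1(\mathsf D)y-K\dot e+g_0 .$$

Here $g_0=O(e^{-\sigma t})$ collects $\dot h_0$ and the response to $y(0)$. The energy $E_0=\frac12\dot y\cdot M\dot y$ is a quadratic function of $M\dot y$, and $\dot E_0=\dot y\cdot(d-w-q)$ even when $M$ is singular.

Consider

$$E=E_0+S-d\cdot y+\varepsilon\,y\cdot M\dot y .$$

By (11), $|d\cdot y|\le\theta S$ and $|y\cdot M\dot y|\le E_0+CS$. Hence $E\asymp E_0+S$, uniformly for small $\varepsilon>0$.

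In $\dot E$, the terms $w\cdot\dot y$ and $d\cdot\dot y$ cancel. Using (12), (13) and $|\dot d\cdot y|\le\eta S$,

$$\dot E\le-q\cdot\dot y+(\nu+\varepsilon\Gamma)|\dot y|^2-(1-C\varepsilon)W-\Big(\varepsilon c_2-\eta-\frac{C\|K\|^2}{\ell}\Big)S-\varepsilon\,y\cdot q .$$

By (11), $|y\cdot q|\le c_2S/2+C|q|^2$. For small $\varepsilon$, it follows that

$$
\begin{aligned}
\dot E+2\gamma E\le{}&-q\cdot\dot y+(\nu+C\varepsilon+C\gamma)|\dot y|^2+C\varepsilon|q|^2\\
&-\Big(\frac{\varepsilon c_2}2-\eta-C\gamma-\frac{C\|K\|^2}{\ell}\Big)S .
\end{aligned}\tag{16}
$$

Let $\gamma<\sigma$, and write $\|v\|_T^2=\int_0^Te^{2\gamma t}|v|^2dt$ and $I_T=\int_0^Te^{2\gamma t}S\,dt$. Causality and Parseval's identity on $\operatorname{Re}s=-\gamma$ give

$$\int_0^Te^{2\gamma t}\,\dot y\cdot Z_0(\mathsf D)\dot y\,dt\ge\beta\|\dot y\|_T^2,\qquad \|Z_0(\mathsf D)\dot y\|_T\le\Gamma\|\dot y\|_T .$$

In the same way, (11) gives $\|g\|_T^2\le CI_T/\ell+C\|g_0\|_T^2$.

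Integrate (16) against $e^{2\gamma t}$ and use $|g\cdot\dot y|\le\frac12(\beta-\nu)|\dot y|^2+C|g|^2$. The result is

$$
\begin{aligned}
e^{2\gamma T}E(T)\le{}&E(0)+C\|g_0\|_T^2-\Big(\frac{\beta-\nu}2-C\varepsilon-C\gamma\Big)\|\dot y\|_T^2\\
&-\Big(\frac{\varepsilon c_2}2-\eta-C\gamma-\frac C\ell\Big)I_T .
\end{aligned}
$$

The term $C/\ell$ is absent if $Z_1=0$ and $K=0$. Choose $\varepsilon$ small, then $\eta$ and $\gamma$ small, then $\ell_0$ large, so that both brackets are nonnegative. We obtain

$$
E(T)\le e^{-2\gamma T}\big(E(0)+C\|g_0\|_T^2\big), \tag{17}
$$

and $\|g_0\|_T$ is bounded in $T$.

Since $|e|+|y|\lesssim S$ and $|M\dot y|^2\lesssim E_0$, the signals $e$, $y$ and $M\dot y$ are $O(e^{-\gamma t})$. By (4), so is $\hat f-h$. The same bounds exclude finite escape. ∎

For the super-twisting observer with linear terms, the gain condition is explicit.

**Proposition 1.** Let $r=1$, $K=0$, $L_1=L_2=1$, and

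$$\phi_1=k_1\sqrt\varrho+k_1'\varrho,\qquad\phi_2=k_2+k_2'\phi_1,$$

with positive coefficients. Then Lemma 3 holds with every

$$\nu>\nu_0=\max\{2k_2/k_1^2,\;k_2'/k_1'\}.$$

In particular, Theorem 1 applies whenever $\nu_0<\beta$.

**Proof:** Rescaling time reduces the claim to $\ell=1$. Put $v=\phi_1(e_1)$, $\zeta=y-v=\dot e_1$, and

$$R^2=|y|^2+|\zeta|^2,\qquad S_1=k_2R+k_2'R^2/2 .$$

For $e_1\ne0$, the Jacobian $D\phi_1$ satisfies $D\phi_1\succeq(k_1^2/(2|v|)+k_1')I$, and

$$\dot S_1-w\cdot\dot y=\Big[k_2\Big(\frac{y+\zeta}R-\frac v{|v|}\Big)+2k_2'\zeta\Big]\cdot\dot y-\Big(\frac{k_2}R+k_2'\Big)\zeta\cdot D\phi_1\zeta .$$

The parallelogram law $|y+\zeta|^2+|v|^2=2R^2$ yields

$$4|\zeta|^2-|v|R\,\Big|\frac{y+\zeta}R-\frac v{|v|}\Big|^2=\frac{(R-|v|)^2(2R+|v|)}R\ge0 .$$

So the square bracket has norm at most $2N$, where $N=(k_2/\sqrt{|v|R}+k_2')|\zeta|$. By the Cauchy–Schwarz inequality, the subtracted term is at least $N^2/\nu_0$. Therefore

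$$\dot S_1\le w\cdot\dot y+\nu_0|\dot y|^2.$$

Zeros of $e_1$ with $y\ne0$ are isolated, so this inequality integrates as in Lemma 3. Also $k_2|y|\le S_1\lesssim S$. For small $\epsilon>0$, the function $(1-\epsilon)S_1+\epsilon S$ satisfies (11)–(13) with the required $\nu$ and with $\epsilon W$ in place of $W$. ∎

**Remark 2.** The customary tuning $k_1=1.5\sqrt L$, $k_2=1.1L$ [2] has $2k_2/k_1^2=44/45$. With any $0<k_2'<k_1'$, it is therefore exact through every unit-gain lag $\mu\le\bar\mu$, for disturbances satisfying (15). The bound $\bar\mu$ is arbitrary and affects only $\eta$ and $\gamma$.

The lag does destroy finite-time convergence.

**Proposition 2.** In Theorem 1, let $M=\mu I$ with $\mu>0$, let $Z_0=\beta I$, and let $Z_1,K,h,h_0$ vanish. Then there are solutions that start arbitrarily near the equilibrium and never reach it.

**Proof:** Let $S^\flat=\ell^{2r+1}L_rL_{r+1}\Psi(|x_{r+1}|)$, a locally Lipschitz function of $y$. The proof of Lemma 3 shows that

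$$|\dot S^\flat-w\cdot\dot y|\lesssim\sqrt W|\dot y|,\qquad 0\le S-S^\flat\lesssim\tau^2S\lesssim W/\lambda(m).$$

For $E^-=E_0+2S^\flat-S$, inequality (12) then gives $\dot E^-\ge W/2-CE_0$. Also $E_0\le E^-+CW/\lambda(m)$. Since $\lambda(m)\to\infty$ as $m\to0$, we have $\dot E^-\ge-CE^-$ near the equilibrium.

Start with $e=y=0$ and a small $\hat f\neq0$, so that $E^-(0)>0$. Here $g_0=0$, so the solution stays near the equilibrium by (17). Hence $E^-(t)\ge E^-(0)e^{-Ct}>0$ for all $t$. ∎

### C. Trajectory Tracking

Consider the linear translational model

$$
\ddot p=a+f-Y(\mathsf D)\dot p,\qquad Z_a(\mu\mathsf D)a=u. \tag{18}
$$

The matrix $Y$ is rational, proper and stable. It can represent linear drag and the small swings of a damped payload. The inverse actuator is $Z_a(s)=M_as+Z_{a0}(s)$. Here $M_a$ is symmetric and positive semidefinite, and $Z_{a0}$ is rational, proper and stable with $\operatorname{He}Z_{a0}(\mathrm i\omega)\succeq\beta_aI\succ0$. An unknown mass rescales $Z_a$.

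With $\tilde p=p-p_r$, the control is

$$u=\ddot p_r-K_p\tilde p-K_v(\hat v-\dot p_r)-\hat f,$$

where $\Delta(s)=s^2I+K_vs+K_p$ has a Hurwitz determinant. If velocity is measured, use (1) with $r=1$ and $z=\hat v=\dot p$. Otherwise use $r=2$, $z=p$ and $\hat v=\hat z_2$.

**Corollary 1.** There is $\mu_0>0$ with the following property. For every $\bar\delta$ there are observer gains such that $\tilde p\to0$ exponentially, from every initial state and for every $\mu\in[0,\mu_0]$. This holds whenever $f^{(1)},f^{(2)},f^{(3)}$ and $p_r^{(2)},\dots,p_r^{(5)}$ are bounded by $\bar\delta$ on $\mathbb R$.

**Proof:** Put $y=\Delta(\mathsf D)\tilde p$. Then (3) holds, with $K=0$ for $r=1$ and $Ke=K_ve_2$ for $r=2$. Define the stable, strictly proper matrices

$$Q_1=(K_vs+K_p)\Delta^{-1},\qquad Q_2=sY\Delta^{-1}-Q_1.$$

Let $a^*=\ddot p_r+Y(\mathsf D)\dot p_r-f$ and $h=\ddot p_r-Z_a(\mu\mathsf D)a^*$, with convolutions taken over the whole past. Up to decaying free responses,

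$$a=a^*+(I+Q_2)y,\qquad u=\ddot p_r-Q_1y+Ke-\hat f.$$

Hence (4) holds with

$$M=\mu M_a,\qquad Z_0=Z_{a0}(\mu s)+(Z_a(\mu s)-Z_a(0))Q_2,\qquad Z_1=Z_a(0)Q_2+Q_1 .$$

For small $\sigma$ and $\mu\le1$, we have $\|Z_a(\mu s)-Z_a(0)\|\le C\mu|s|$ on $\operatorname{Re}s\ge-\sigma$. The second term of $Z_0$ is thus $O(\mu)$ uniformly there. So Assumption 1 holds with $\beta=\beta_a/2$ and common $\Gamma,\sigma$ for all $\mu\le\mu_0$. Finally, $|\dot h|+|\ddot h|\le C\bar\delta$, and Theorem 1 applies for large $\ell$. ∎

The admissible time constant $\mu_0$ does not shrink as the disturbance bound and the observer gains grow.

## IV. Limits of Exactness

In a rotation-symmetric loop, a uniformly rotating signal generates no higher harmonics. Harmonic balance therefore gives true solutions. Throughout this section a plane is identified with $\mathbb C$.

### A. The Phase Limit of the FxTDO

Take $r=1$ and $n\ge2$, and consider

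$$
\dot z=a+f,\qquad a=A(\mu\mathsf D)u,\qquad u=-\hat f. \tag{19}
$$

**Theorem 2.** Let $A$ be scalar, real rational, proper and stable, with $A(0)>0$ and no imaginary zeros. Suppose the continuous phase $\vartheta(\Omega)$ of $A(\mathrm i\Omega)$, with $\vartheta(0)=0$, is less than $\pi/2$ for all $\Omega\ge0$. Put

$$\beta_A=\inf_{\Omega}\operatorname{Re}\frac1{A(\mathrm i\Omega)} .$$

1. If $\beta_A>0$, then for all $\bar\mu,\bar\delta$ there are gains such that $a+f\to0$ exponentially along every solution. The same gains work for every $\mu\in[0,\bar\mu]$ and every $f$ whose first three derivatives are bounded by $\bar\delta$ on $\mathbb R$.
2. If $\beta_A\le0$, then for all gains and all sufficiently small $\mu>0$, the loop with $f=0$ has a nonconstant periodic solution. On it, $|a|$ is of exact order $\mu$.

**Proof:** Suppose $\operatorname{Re}A(\mathrm i\Omega)>0$ for all $\Omega$. By the minimum principle, $\operatorname{Re}A>0$ on the closed right half-plane. Consequently

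$$
1/A=Ms+Z_0,\qquad M\ge0,\qquad Z_0\text{ proper and stable}. \tag{20}
$$

Part 1 follows from (20) and Theorem 1, with $y=a+f$, $h=A^{-1}(\mu\mathsf D)f$ and $\beta=\beta_A/2$.

For part 2, seek a solution with $e_1=\varrho e^{\mathrm i\omega t}$. The observer equations give

$$y=(\mathrm i\omega\varrho+\Phi_1(\varrho))e^{\mathrm i\omega t},\qquad \hat f=\frac{\Phi_2(\varrho)}{\mathrm i\omega}e^{\mathrm i\omega t}.$$

The loop closes if $y=-A(\mathrm i\Omega)\hat f$, where $\Omega=\mu\omega$. This is equivalent to

$$
\frac{\Phi_1(\varrho)}{\Phi_2(\varrho)}=-\mu\frac{\operatorname{Im}A(\mathrm i\Omega)}{\Omega},\qquad
\frac{\varrho\,\Phi_2(\varrho)}{\Phi_1(\varrho)^2}=\chi(\Omega):=\frac{\operatorname{Re}(1/A(\mathrm i\Omega))}{\sin^2\vartheta(\Omega)} . \tag{21}
$$

If $\vartheta$ reaches $-\pi/2$, let $\Omega''$ be the first frequency where it does. Otherwise (20) holds, and $\beta_A\le0$ forces $Z_0(\infty)=0$ and hence $M>0$. In that case put $\Omega''=\infty$. In both cases, $\vartheta\to-\pi/2$ and $\chi\to0$ as $\Omega\uparrow\Omega''$.

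Let $\Omega'\ge0$ be the last zero of $\vartheta$ before $\Omega''$. Then $\operatorname{Im}A<0$ on $(\Omega',\Omega'')$, and $\chi\to\infty$ as $\Omega\downarrow\Omega'$.

As $\varrho\to0$, the quotient $\varrho\Phi_2/\Phi_1^2$ tends to some $\nu_*>0$. Choose $[\Omega_1,\Omega_2]\subset(\Omega',\Omega'')$ with $\chi(\Omega_1)>\nu_*>\chi(\Omega_2)$. Near zero, $\Phi_1/\Phi_2$ increases strictly from $0$. For small $\mu$, the first equation of (21) therefore defines a continuous function $\varrho(\Omega)$ on this interval, which tends uniformly to zero with $\mu$.

The intermediate value theorem now gives a solution of the second equation. Its amplitude $|a|=\mu|A(\mathrm i\Omega)|\Phi_2(\varrho)/\Omega$ is of exact order $\mu$. ∎

**Remark 3.** Two first-order lags in series fall under part 2. For one lag $b/(1+s)$, the function $\chi$ decreases from $\infty$ to $1/b$. The same proof then gives a periodic solution whenever $\nu_*>1/b$. In Proposition 1, $\nu_*=k_2/k_1^2$, so its factor $2$ cannot be replaced by any number below $1$.

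**Remark 4.** It matters that only $\hat f$ is fed back. With $u=-\hat f-\Phi_1(e_1)$, the loop becomes a super-twisting controller. For one unit-gain lag, the balance equations are then $\Phi_1/\Phi_2=\mu$ and $\omega^2\varrho=\Phi_2$. They are solvable for all gains and all small $\mu$, in agreement with [8].

### B. An Obstruction for All Rotation-Symmetric Designs

It remains to ask whether a different design could be exact for all fast actuators. Consider any nominal closed loop, plant and controller together, of the form

$$
\dot\zeta\in G(\zeta)+Bf,\qquad u=H(\zeta),\qquad \zeta\in\mathbb R^N,\quad u,f\in\mathbb C. \tag{22}
$$

The map $G$ is upper semicontinuous with nonempty compact convex values, $B$ is real-linear, and $H$ is continuous. The disturbance enters where the control does, so an actuator with output $a$ replaces $f$ by $f+a-u$.

The loop is *rotation-symmetric* if there is a skew matrix $J$ with $e^{2\pi J}=I$ such that, for all $\vartheta$,

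$$G(e^{\vartheta J}\zeta)=e^{\vartheta J}G(\zeta),\qquad B(e^{\mathrm i\vartheta}f)=e^{\vartheta J}Bf,\qquad H(e^{\vartheta J}\zeta)=e^{\mathrm i\vartheta}H(\zeta).$$

It is *exact at rate $L>0$* if $u+f\to0$ along every solution that stays in a fixed neighborhood of the origin, whenever $f=\epsilon e^{\mathrm i\omega t}$ with $\epsilon,\omega>0$ and $\epsilon\omega\le L$.

**Theorem 3.** Let (22) be rotation-symmetric and exact at rate $L$, and let its origin be asymptotically stable for $f=0$. For every sufficiently small $\bar\mu>0$, there are $\mu_1,\dots,\mu_6\in(0,\bar\mu]$ with the following property. With the actuator $\prod_{j=1}^6(1+\mu_js)^{-1}$ and no disturbance, the loop has a periodic solution on which

$$u=u_0e^{\mathrm i\omega t},\qquad\omega>0,\qquad|u_0|\ge3\cdot10^{-4}L\bar\mu .$$

**Proof:** Put $\rho=\cos^6(5\pi/12)$, $\omega_0=1/(\rho\bar\mu)$ and $\epsilon=L/\omega_0$.

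*Step 1: rotating solutions.* An asymptotically stable inclusion of this type has a smooth positive definite Lyapunov function $V$ near the origin. It satisfies $\nabla V\cdot g\le-W_0(\zeta)$ for all $g\in G(\zeta)$, with $W_0$ continuous and positive definite [14]. Averaging over rotations makes $V$ invariant, so $\nabla V\cdot J\zeta=0$.

Fix a closed ball $\mathcal B$ about the origin, contained in the domain of $V$ and in the neighborhood of exactness. The curve $e^{\omega tJ}\zeta$ solves (22) with $f=\epsilon e^{\mathrm i\omega t}$ exactly when

$$
0\in G(\zeta)+B\epsilon-\omega J\zeta . \tag{23}
$$

For small $\bar\mu$, every element of the right side has negative inner product with $\nabla V$ on $\partial\mathcal B$, whatever the value of $\omega$.

*Step 2: low and high frequencies.* Define

$$F(\zeta)=|H(\zeta)+\epsilon|-\rho|H(\zeta)| .$$

At $\omega=\omega_0$, exactness forces $H=-\epsilon$ at every solution of (23) in $\mathcal B$. So $F<0$ there.

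Now let $\zeta^*$ be a limit of solutions in $\mathcal B$ as $\omega\to\infty$. Since $\omega J\zeta$ is bounded, $J\zeta^*=0$. Thus $\nabla V(\zeta^*)$ is fixed by all rotations. Because $e^{\pi J}B\epsilon=-B\epsilon$, it is orthogonal to $B\epsilon$.

Pairing (23) with $\nabla V$ gives $W_0(\zeta)\le\nabla V(\zeta)\cdot B\epsilon$. In the limit $W_0(\zeta^*)\le0$, so $\zeta^*=0$. Symmetry gives $H(0)=0$. Hence $F>0$ at all solutions in $\mathcal B$ for some large $\omega_1>\omega_0$.

*Step 3: continuation.* Suppose first that $G$ is a continuous function. On $\partial\mathcal B$, the field in (23) is linearly homotopic to $-\nabla V$ without zeros. The only critical point of $V$ in $\mathcal B$ is a strict minimum, so the Brouwer degree is $(-1)^N$ [15].

By the Leray–Schauder continuation theorem [16], a nonzero degree and the absence of boundary zeros give a connected set of solutions $(\omega,\zeta)$ joining $\omega_0$ to $\omega_1$. By Step 2, $F$ vanishes somewhere on this set.

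For set-valued $G$, take continuous functions whose graphs lie in shrinking neighborhoods of the graph of $G$. They exist by Cellina's approximate selection theorem [17]. By compactness, all sufficiently close approximations retain the boundary inequality and the signs of $F$ at $\omega_0$ and $\omega_1$. Applying the preceding argument and passing to a limit gives a solution of (23) with $\omega\in[\omega_0,\omega_1]$ and $F(\zeta)=0$.

Put $u_0=H(\zeta)$. Then $|u_0+\epsilon|=\rho|u_0|$, so

$$|u_0|\ge\frac{\epsilon}{1+\rho}=\frac{\rho L\bar\mu}{1+\rho}\ge3\cdot10^{-4}L\bar\mu .$$

*Step 4: the actuator.* Put $\vartheta_j=\arctan(\mu_j\omega)\in(0,\pi/2)$. At frequency $\omega$, the six lags have gain $\prod\cos\vartheta_j$ and phase lag $\sum\vartheta_j$. The set where the gain equals $\rho$ is connected, since it is an open simplex in the variables $-\log\cos\vartheta_j$.

On this set, the phase lag equals $5\pi/2$ when the angles are equal. It also takes values arbitrarily near $\arccos\rho<\pi/2$. Every complex number of modulus $\rho$ is therefore attained. Moreover, $\mu_j=\tan\vartheta_j/\omega\le1/(\rho\omega_0)=\bar\mu$.

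Choose the lags so that their frequency response is $(u_0+\epsilon)/u_0$. Their periodic response to $u=u_0e^{\mathrm i\omega t}$ then satisfies $a-u=\epsilon e^{\mathrm i\omega t}$. This is the forcing in (23), so the rotating solution sustains itself with $f=0$. ∎

Theorems 2 and 3 assert the existence of periodic solutions, which excludes global convergence. They make no claim about the stability of these solutions, and the number six is not claimed to be minimal.

## V. Conclusion

A suitably tuned fixed-time disturbance observer needs no prior bound on the lumped disturbance created by strictly passive linear actuator dynamics. A dissipation inequality replaces that bound at every order and in every dimension. For sufficiently smooth external disturbances, compensation remains globally exact, although a lag makes the convergence exponential. For the first-order observer and the actuator class of Theorem 2, the passivity condition is also necessary. No rotation-symmetric design of the form (22) is globally exact for all chains of six fast lags.

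The tracking result covers a linear translational model with a linear outer law. Attitude dynamics, active input constraints, sampling and noise remain to be treated.
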